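# Shape and Content in Small Steps

Claude

*Autonomous unpublished manuscript*

## Complete Sets of Invariant-Preserving Transactions

**Abstract.** Programs that maintain linked data usually break their invariants during an update and restore them afterwards. We ask whether this is ever necessary for more than a bounded number of writes. Our specifications combine one forest of bounded branching, a content formula in two-variable logic with counting, and composite keys. They admit heaps of unbounded tree-width. From every such specification we compute a number k such that any two legal heaps are joined by linearly many steps, each changing at most k cells and ending in a legal heap.

For specifications without keys we prove two further results. An update of d cells splits into O(d(δ+1)) bounded steps, where δ bounds the in-degree of the cells other than null and those named by variables, and this is optimal. One can also compute a finite library of loop-free procedures, using finitely many additional fields and variables, whose reachable heaps are exactly the legal ones up to isomorphism.

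## 1 Introduction

The data of an imperative program obey two kinds of invariants. *Shape* invariants arrange cells in lists and trees. *Content* invariants come from the application and are often documented in UML or ER diagrams. Calvanese, Kotek, Šimkus, Veith and Zuleger [4] expressed both in two-variable logic with counting over a forest. They obtained decidable verification conditions for loop-free code. Loops need annotations, and these must describe the intermediate states, in which the system invariants may fail.

This raises a question about the invariants themselves. Can they always be maintained by loop-free code? More precisely, is there a finite set of bounded transactions that preserve them and reach every legal state? If so, a client built from these transactions can reach any legal heap, and the system invariants hold between any two calls.

The answer is not evident. Cardinality constraints make one insertion trigger others, redirecting a pointer can disconnect a list, and a key can forbid all the obvious targets of a pointer. Finite sets of reduction rules are known for monadic second-order classes of bounded tree-width [2], but two lists with pointers between them already have unbounded tree-width.

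We give a positive answer for the shapes and content formulae of [4], even when composite keys are added.

**Overview and Contributions:**

- Section 2 defines specifications. They consist of one forest of bounded branching, a two-variable counting formula and keys.
- Theorem 1 shows that any two legal heaps are joined by linearly many bounded steps through legal heaps. The bound is computable.
- Without keys, Theorem 2 bounds the number of steps by the size of the update times the amount of sharing. For bounded sharing, staying legal costs only a constant factor.
- Again without keys, Theorem 3 synthesizes a complete library of loop-free procedures. They use additional fields to check their arguments in constant time.
- Proposition 1 gives two limits. A third variable destroys Theorem 1, and synthesizing a single operation from a two-state contract is undecidable.

The intermediate heaps in these results are legal, but they may drop data and rebuild it later. The constants are large, and we make no claim of practical efficiency.

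### 1.1 Running Example: Reorganizing a Company

We adapt the example of [4]. Employees and projects are stored in two lists, with these invariants:

1. Every employee works for a project, and every project has at least ten employees.
2. Every project is managed by an employee who works for it.
3. All projects use the same accounting scheme, either the old or the new one.
4. No two employees have both the same project and the same desk.

A project cannot be added on its own, since it needs ten employees and a manager at once. Changing the accounting scheme is harder. The obvious program loops over the projects and violates (3) until it finishes.

## 2 Logics for Invariant Specification

### 2.1 Heaps

A vocabulary consists of unary predicates and *fields*. A *heap* is a finite structure in which every field is a total function. Its elements are *cells*, drawn from an infinite set of reusable addresses. Program variables and null are unary predicates true of exactly one cell, and these cells are *named*. We omit the infinite memory pool of [4].

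A *path* p is a word of fields, and u.p is the cell reached from u along p. The *distance* between two heaps is the number of cells that belong to only one of them, or differ in a predicate or a field value.

One field, *par*, is designated. A cell u is a *root* if u.par = u, and a *child* of u.par otherwise. We call par *acyclic* if iterating it always leads to a root.

### 2.2 Shape, Content and Keys

The logic C² is first-order logic with two variables and counting quantifiers. It treats fields as binary relations. A *key* key(C; p₁,…,p_r) says that distinct cells satisfying the unary predicate C differ on some path p_i.

**Definition 1 (Specification).** A specification Φ consists of a number b, a C² sentence φ and finitely many keys. It may use auxiliary unary and binary predicates that are not stored in the heap. A heap is *legal* if par is acyclic, every cell has at most b children, and φ and the keys hold under some interpretation of the auxiliary predicates.

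We assume that φ states that each variable, and null, names exactly one cell.

The translations in [4, Section 2.6] put the description logic and the separation logic formulae of that paper in this form. For a separation logic formula, par is *next* inside each list segment and the identity elsewhere. Recording this derived field changes distances by at most an additive constant.

### 2.3 Running Example: Invariants

Invariants (1)–(3) are in C². For instance, the second half of (1) is

∀x (Proj(x) → ∃^{≥10}y (Emp(y) ∧ wrkFor(y,x))).

Invariant (4) is key(Emp; wrkFor, desk). Longer paths give keys such as key(Emp; wrkFor.site, desk).

### 2.4 Normal Form

The following two lemmas are standard in substance (see [9,18]) and are proved in Appendix A.

**Lemma 1.** One can compute additional unary predicates and fields, and a quantifier-free formula χ, with the following property. The legal heaps are exactly the reducts of the heaps that satisfy ∀x∀y χ and the keys and in which par is acyclic. Moreover, ∀x∀y χ implies that each child of a cell is the target of a field of that cell.

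We call these extended heaps *models*, and write m for the number of their fields.

The *1-type* of a cell and the *2-type* tp(u,v) of a pair are their quantifier-free descriptions. Distinct cells form an *edge* if one points to the other. The edge is *two-way* if each points to the other, and *one-way* otherwise. Forest edges are two-way by Lemma 1. A cell is *rare* if its 1-type occurs at most 2m+1 times. Named cells are rare.

**Lemma 2.** Let M satisfy ∀x∀y χ.

(a) Any two 1-types of non-rare cells, possibly equal, are realized by distinct non-adjacent cells.

(b) Let N be a heap containing the rare cells of M. Let u ↦ û be a map from N to M that preserves 1-types, fixes the rare cells, and sends no other cell to a rare one. Suppose every edge of N has a 2-type realized in M, and tp(u,h) = tp(û,h) for all u and all rare h. Then N satisfies ∀x∀y χ.

## 3 Transactions

### 3.1 Bounded Steps

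A *k-step* is a pair of legal heaps, or of models, at distance at most k.

A *context* of a forest is either a whole tree, or the subtree at a non-root u minus the subtree at a proper descendant v. To *cut* a context of the second kind, remove it and make v a child of u.par. *Insertion* is the inverse operation, applied to any forest edge. Whole trees are simply dropped or added. All these operations preserve acyclicity.

Our main technical result is proved in Appendix C.

**Lemma 3 (Dismantling).** Let M be a model and let H₀ be a set of cells containing its rare cells. There is a number k, computable from Φ and |H₀|, such that at most (m+2)|M| k-steps lead from M to a model with at most k cells. Along the way:

- the cells of H₀ are retained, and surviving cells keep their 1-types;
- new cells have 1-types occurring in M∖H₀;
- each step changes the forest by cutting and inserting at most k contexts of at most k cells each.

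**Theorem 1 (Bounded Transactions Suffice).** From a specification one can compute k such that any two legal heaps M and M′ are joined by at most k(|M|+|M′|) k-steps.

*Proof.* Expand both heaps to models. Dismantle each, taking for H₀ its rare cells, whose number is bounded in terms of Φ. The two small models are at bounded distance. Join them, reverse the second sequence, and erase the additional symbols. ∎

A k-step is performed by a loop-free program with boundedly many cells as parameters, and finitely many such programs cover all k-steps. Giving each the precondition that its result is legal yields a finite, sound and complete set of transactions.

### 3.2 The Cost of Staying Legal

Dismantling the whole heap is wasteful when the update is small. Appendix B proves the following.

**Theorem 2.** From a specification without keys one can compute a number k, bounded by an elementary function of its size, with the following property. Let M and M′ be legal heaps at distance d. Suppose that in each of them at most δ cells point to any unnamed cell. Then M and M′ are joined by at most kd(δ+1) k-steps.

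### 3.3 Running Example: The Bound Is Optimal

Use invariants (1)–(3). Take d projects under the old scheme, each with s ≥ 10 employees. Changing all projects to the new scheme gives a heap at distance d, and δ = O(s).

Consider any sequence of k-steps between these heaps. The step that produces the first new-scheme project must change every old-scheme project, so at most k projects exist just before it. By then at least (d−k)s of the original employees have been changed or deleted. Hence at least (d−k)s/k steps are needed. For each fixed k this is Ω(dδ).

### 3.4 Self-Checking Libraries

Without keys, the preconditions can be removed. We use the loop-free language of [4], with assignments, allocation, disposal and conditionals on pointer equalities. Unary predicates are stored as Boolean fields.

**Theorem 3 (Synthesis of a Complete Library).** Let Φ be a specification without keys that has a legal heap. One can compute finitely many additional fields and global variables, an initial state, and a finite set of loop-free procedures such that:

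1. After any sequence of calls, with arbitrary cells as arguments, erasing the additions leaves a legal heap.
2. From any state so reached, with heap M, every legal heap M′ is reachable up to isomorphism by O(|M|+|M′|) calls.

Thus a client that writes only through the library needs no proof that it preserves Φ, whatever loops it contains. The theorem and the next proposition are proved in Appendix D.

**Proposition 1 (Limits).**

(a) Theorem 1 fails if content formulae may use three variables.

(b) It is undecidable whether some loop-free program satisfies a given C² precondition and postcondition, when the postcondition may refer to the initial heap through ghost symbols as in [4].

## 4 Related Work

**Transactions and Synthesis.** Abiteboul and Vianu [1] compared specifying a database by constraints with specifying it by admissible transactions. They found the two incomparable in general and identified constraints that have transactional counterparts. We ask their question for heaps and bounded transactions. Hawkins et al. [11] synthesize pointer representations of relations with functional dependencies. Demsky and Rinard [6] repair data structures against relational specifications.

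**Finite Sets of Moves.** The closest structural result is that of Arnborg et al. [2], who give finite reduction systems for monadic second-order classes of bounded tree-width. We restrict the logic instead of the tree-width. Markov bases [7] connect the nonnegative integer solutions of a linear system by finitely many moves. Our moves must also preserve pointers, acyclicity and keys. To our knowledge, Theorems 1–3 are new.

**Two-Variable Logics.** Finite satisfiability is decidable for C² with two forests [5], for C² combined with monadic second-order logic on a part of bounded tree-width [15], and for two-variable logic with arbitrarily many successors [13]. Kourtis and Pratt-Hartmann [16] treat unary and binary path keys in the guarded fragment of C². These results concern the existence of a model, whereas we connect all models to one another.

**Related Ideas.** Matching local types comes from the theory of C² [9,18]. Removing cycles by exchanging edges follows [5,14], and protecting keys by avoiding short cycles follows [16]. The decomposition into contexts is Parikh's argument [17]. We use the Steinitz lemma as in integer programming [8]. The growing set of hubs in Appendix C resembles the new nominals of [19].

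## A Normal Form and Balanced Groups

*Proof of Lemma 1.* Add b fields and state that they cover the children of each cell. Write all quantifiers in the form ∃^{≥j}. Replace an innermost subformula ∃^{≥j}y θ(x,y) by a fresh predicate Q(x). Add fields f₁,…,f_j and two requirements:

- If Q(x) holds, the cells x.f_i are distinct and satisfy θ.
- Otherwise, every y satisfying θ is among x.f₁,…,x.f_{j−1}.

Both are universal two-variable statements. Repeating this gives a sentence ∀x∀y χ.

It remains to remove each auxiliary binary predicate r. Store r(x,x) as a unary predicate. For distinct x and y, replace χ(x,y) ∧ χ(y,x) by its disjunction over all truth values of r(x,y) and r(y,x). This is correct because the values on different unordered pairs can be chosen independently. ∎

*Proof of Lemma 2.* (a) Choose s = 2m+2 cells of each of the two 1-types. At most s+2ms of the s² pairs are equal or adjacent.

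(b) Every pair of N has a 2-type realized in M. This is assumed for edges and for pairs containing a rare cell. For the other pairs it follows from (a) and the preservation of 1-types. ∎

**Lemma 4.** A family of vectors in ℤ^Λ with sum zero and entries of absolute value at most β can be partitioned into zero-sum families of at most (2Λβ+1)^Λ vectors.

*Proof.* By the Steinitz lemma [10], the vectors can be ordered so that all partial sums have maximum norm at most Λβ. If the family is too large, two of the first (2Λβ+1)^Λ+1 partial sums coincide. Remove the block between them and repeat. ∎

In both appendices below, the two ends of certain edges carry labels called *ports*. Each port has an *opposite*, carried by the other end. No cell carries a port twice, or together with its opposite.

A set of cells is *balanced* if it carries each port as often as the opposite port. By Lemma 4, a heap splits into balanced *groups* whose size is bounded in terms of the number Λ of ports.

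A *switch* exchanges the partners of two occurrences of the same port. The *upward port* of a cell is its port on the edge to its parent.

## B Proof of Theorem 2

### B.1 Removing Cycles

**Lemma 5.** Suppose some par-edges are *fixed*, these form no cycle, and all other par-edges carry ports. Suppose the upward ports of unfixed edges have ranks with the following property. For each such port λ there is a cell u_λ such that:

- u_λ carries the opposite of λ on an unfixed edge;
- following fixed edges upwards from u_λ leads to a root or to an unfixed upward port of smaller rank.

If par has j cycles, then at most jΛ switches of unfixed edges make it acyclic.

*Proof.* Among the unfixed edges on cycles, choose a→z whose upward port λ has least rank. Let Z be its cycle, and let u = u_λ. By minimality, u is on no cycle. Let a′→u be the edge with upward port λ. Then a′ is on no cycle either. Switch to a→u and a′→z.

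If u did not lead to Z, then Z disappears and no cycle is created.

If u led to Z, then Z is replaced by one cycle through a→u. This cycle contains the first unfixed edge above u, which has smaller rank. The edge a′→z is on no cycle.

So each switch removes a cycle, or keeps their number and lowers the least rank on them. There are at most Λ ranks. ∎

### B.2 Two Snapshots in One Heap

Assume d ≥ 1. Form a heap J on M ∪ M′ with two copies of every symbol, predicates for membership in M and in M′, and a predicate D for the d cells where they differ. The fields of a snapshot are the identity on cells outside it.

A C² sentence states that each snapshot is closed under its fields and satisfies φ and the branching bound. It also states that cells outside D belong to both snapshots and agree on all stored symbols. Normalize this sentence as in Lemma 1, with child fields for both par and par′, and expand J. In this appendix χ and m refer to this normal form. "Bounded" means bounded by an elementary function of Φ.

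Every heap satisfying ∀x∀y χ has two *projections*, at distance at most |D|. The first is legal if par is acyclic, and the second is legal if par′ is.

Number the cells of J so that u and u.p get different numbers whenever they differ and |p| ≤ 2. The conflict digraph has out-degree at most m+m², so 2(m+m²)+1 numbers suffice.

Let the *pool* Π contain the rare cells and m+1 cells of every other realized 1-type. Two-way edges touching Π are fixed. On any other two-way edge {u,v}, the port of u consists of the number of u, tp(u,v), and the number of v.

For each of the two forests, rank an upward port by the least depth at which it occurs in J. Let u_λ be the parent on an edge attaining this depth. These ranks satisfy the hypothesis of Lemma 5.

Split J into balanced groups. Let R be the union of the groups containing some u_λ or some cell reachable from Π along at most two fields. Its size is bounded.

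### B.3 Shrinking the Difference

Delete the groups outside R that meet D, one at a time. There are at most d of them. A group X is deleted as follows.

1. Treat the one-way edges u→z entering X from outside, one per step. Move the edge to a pool cell that has the 1-type of z and is not already a target of u.
2. In one step, remove X and join the freed ports in opposite pairs. This is possible because X is balanced.

These operations, and any switches, never put two edges on one pair of cells:

- In (1), u is neither in Π nor a target of Π, since otherwise z ∈ R. The pointers of pool cells never change. So the chosen pool cell never points to u.
- The two-way neighbours of a cell have distinct numbers, different from its own. So matching ports creates neither loops nor parallel edges.
- If u→z is an original one-way edge, no target of z in J has the number of u. So z has no port that could be matched with u.

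Edges at rare cells are retained as long as their other end exists. Lemma 2(b), applied to the inclusion into J, shows that ∀x∀y χ holds throughout.

Each deletion creates boundedly many cycles, since every new cycle uses a new edge. The cells u_λ and the fixed edges survive, so Lemma 5 removes these cycles by boundedly many switches.

Run the process twice, with the same choices in (1). In the first run, repair par as part of each deletion. In the second, repair par′. Call the results W and W′.

The first projections of the first run form a sequence of bounded steps starting at M. The second projections of the second run form such a sequence starting at M′. Moving an edge changes a projection only if the edge carries a stored field. Deleted cells are unnamed, so each sequence has O(d(δ+1)) nontrivial steps.

### B.4 Joining the Two Runs

The heaps W and W′ have the same cells and the same one-way edges. They differ in O(d) two-way edges, and at most |R| of their cells lie in D.

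Every par-cycle of W′ meets D, because par′ is acyclic. By Lemma 5, boundedly many switches turn W′ into a heap W″ in which par is acyclic. The first projection of W″ is one bounded step from the second projection of W′.

It remains to turn W into W″ while keeping par acyclic. Install a missing edge of W″ by one switch. This removes no edge shared with W″ and creates at most two cycles.

Now regard all edges shared with W″ as fixed. Rank the remaining upward ports by their least depth among the unshared edges of W″, and choose the cells u_λ there. The two heaps have the same unfixed port occurrences, so Lemma 5 applies. At most 2Λ switches restore acyclicity without touching a shared edge.

Each such step increases the number of shared edges, so O(d) steps reach W″. Take first projections and concatenate the sequences. ∎

## C Proof of the Dismantling Lemma

With keys, a single switch can make two cells agree on a key. We therefore first route edges through gadgets without short cycles, after which they can be rearranged. The gadgets share a bounded set of cells, the *hubs*, which must be chosen with care.

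### C.1 Types

Fix a model M. Let P contain the empty path and all suffixes of key paths. Let ℓ ≥ 1 bound their lengths, and let g be two plus twice the total length of the key paths.

Following a path from a cell gives a *walk*, which at each step stays in place or crosses an edge. One-way edges are crossed only forwards. The *colour* of u records:

- its 1-type;
- all equalities u.p = u.q with p,q ∈ P;
- for each p ∈ P, how many steps of the walk of p from u cross one-way edges.

Let H ⊇ H₀ be a set of hubs. For now, "bounded" means bounded by a computable function of Φ and |H|. Put K = {h.p : h ∈ H, |p| ≤ ℓ}. The *view* of u is the partial map from P to K that sends p to u.p whenever u.p ∈ K. A cell of K is identified by its view.

A one-way edge e is *critical* if there are a key key(C; p₁,…,p_r) and a cell x ∈ C such that the walk of some p_i from x crosses e, and the walk of every p_i crosses e or ends in K.

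Only boundedly many critical edges enter a cell z. Indeed, all key values of a witness x lie in K ∪ {z.q : q ∈ P}. So each key has at most (|K|+|P|)^r witnesses, and the walks of each cross at most g edges.

An edge is *tight* if it is two-way, is critical, or has both ends in K. Other edges are *loose*. The tight edges form a graph of bounded degree. Using boundedly many numbers, number the cells so that cells at tight distance one or two get different numbers.

Let t₀(u) consist of the colour, view and number of u and, for each loose edge u→z, the type tp(u,z) and the colour and view of z. Put

t_{j+1}(u) = ( t_j(u), {(tp(u,v), t_j(v)) : v a tight neighbour of u} ).

The *type* of u is t_{g+1}(u). Its port on a tight edge {u,v} is (t_g(u), tp(u,v), t_g(v)). There are boundedly many types and ports, and the type of a cell determines its ports.

Split M into balanced groups. Initially let R be the union of the groups containing a cell whose type occurs only once. In particular K ⊆ R. Call a type *free* if it occurs outside R.

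While some free type has all its cells within tight distance g+1 of R, add the groups of these cells to R. Each round eliminates a free type and multiplies |R| by a bounded factor. So the final R is bounded, and each free type has a cell at tight distance more than g+1 from R. Choose one such cell for each free type and call it the *dock* of that type.

### C.2 Choosing the Hubs

A *pattern* is a colour together with a partial map ν from P to M. A cell z *matches* it if z has that colour and z.p = ν(p) wherever ν is defined. The pattern of a type consists of its colour and view.

Call H *stable* if every cell outside H matches the pattern of a free type. Cells outside R always do.

**Lemma 6.** There is a stable H ⊇ H₀ whose size is bounded by a computable function of Φ and |H₀|.

*Proof.* If H_i is not stable, obtain H_{i+1} by adding all cells that match no free pattern. They lie in the set R defined from H_i, so their number is bounded in terms of Φ and |H_i|.

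We maintain a set Z_i of patterns such that every cell outside H_i matches one of them. Initially take all colours with the empty map.

In round i, choose z ∈ H_{i+1}∖H_i and a pattern ζ ∈ Z_i that it matches. Replace ζ by its consistent unions with the free patterns of the same colour. The new set covers the cells outside H_{i+1}. Each union has a strictly larger domain than ζ, since otherwise z would match a free pattern.

Count the patterns of Z_i with domain size 0, 1, …, |P|. The resulting vectors decrease lexicographically, and the i-th is bounded by a computable function of Φ, |H₀| and i.

The decreasing sequences that obey these bounds form a finitely branching tree with no infinite branch. By König's lemma it is finite, so its height can be computed by search. This bounds the number of rounds, and hence |H|. ∎

Fix such an H. From now on, bounds depend only on Φ and |H₀|.

### C.3 Wirings

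A *wiring* N has a finite set of cells containing R. Each cell u has an *original* û ∈ M, from which it inherits its type and ports. Cells of M are their own originals. Other cells have originals outside R. The edges carry 2-types, and are as follows.

- *Tight edges* match all ports in opposite pairs. The tight edges of M inside R are present.
- For each loose edge û→z of M, the cell u has an edge with the same 2-type. If z ∈ H, it goes to z and is a *hub edge*. Otherwise it is *kept* or *redirected*. A kept edge has u = û and goes to z. A redirected edge goes to a cell outside R whose pattern z matches.

Let G be the multigraph of all edges except hub edges. We require:

**(T)** Every connected subgraph of G with at most g edges arises from a *core* by repeatedly attaching a new cell by one tight or redirected edge. The core is a single cell, or a connected subgraph of M made of tight and kept edges.

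**Lemma 7.** A wiring is a heap satisfying ∀x∀y χ and all keys.

*Proof.* By (T), G has no loops or parallel edges. A hub h is the only cell with its view. All edges leaving h are tight, and no kept or redirected edge enters it. So u has a tight edge or a hub edge to h exactly when û has the corresponding edge in M. Hence N is a heap, tp(u,h) = tp(û,h) for all hubs h, and Lemma 2(b) gives ∀x∀y χ.

We prove the keys in four steps.

*Step 1: Walks.* For p ∈ P, if u.p ∈ K in N, then û.p = u.p.

This is clear for the empty path. Let p = fq, v = u.f and z = û.f. By induction, the view of v maps q to u.p. The cell z either has the same view as v or matches its pattern. So z.q = u.p.

Since u.f has the colour of û.f, a similar induction shows that the colour of u correctly counts the one-way steps of its walks in N.

A walk of length at most ℓ that visits H ends in K, because the edges inside K are present. So such a walk lies in G if it ends outside K.

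*Step 2: Lifts.* Let V be a connected subgraph of G with at most g edges. By (T), its redirected edges are bridges. Call the components left by deleting them *pieces*. A walk in V that leaves a piece never returns.

Each piece U has a *lift* ψ: U → M. This is a map that preserves t₀, sends tight edges to tight edges with the same 2-type, and fixes kept edges.

To construct it, put ψ(u) = û on the core if U contains the core. Otherwise U is a tree of tight edges, and we do so on one cell of U. Then extend along the remaining edges. Suppose ψ(u) and u have the same t_{j+1}, where j ≤ g, and v is attached to u. The port of u records tp(u,v) and t_j(v), so ψ(u) has a tight neighbour with these data. Map v to it. The index starts at g+1 and falls at most g times.

If the walk of p from u stays in U, then ψ(u.p) = ψ(u).p.

*Step 3: Equalities lift.* Let u,v ∈ U and p,q ∈ P. Suppose the walks of p from u and of q from v lie in V, and u.p = v.q. We show ψ(u).p = ψ(v).q by induction on |p|+|q|, for all pieces at once.

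If the common end is in U, both walks stay in U and we are done.

Otherwise both leave U by the same redirected edge a→z′. Let p′ and q′ be the remaining suffixes, so that z′.p′ = z′.q′. By induction, applied to the piece of z′, the colour of z′ records this equality. The cell ψ(a) has a loose edge with the same 2-type to a cell z with the colour of z′. Therefore ψ(u).p = z.p′ = z.q′ = ψ(v).q.

*Step 4: Keys.* Suppose distinct cells x,y ∈ C agree on all paths of a key. Call a path of the key *open* if their common value on it lies outside K.

If no path is open, then by Step 1 the views of x and y contain all key values. The key in M gives x̂ = ŷ and shows that their type occurs only once. So x and y lie in R and are equal, a contradiction.

Otherwise let V be the union of the walks of the open paths from x and y. It is connected and has at most g edges.

*Case 1: x and y lie in different pieces.* Consider the route between their pieces in the tree of pieces. Its two end edges cannot both point into these pieces, because walks from x and y meet. So, say, its first edge e leaves the piece of x.

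All walks from y end on the far side of e. Hence all open walks from x cross e. Let ψ lift the piece of x. In M, all open paths from ψ(x) cross the loose edge corresponding to e, and the other paths end in K. That edge is critical, a contradiction.

*Case 2: x and y lie in one piece U, with lift ψ.* By Steps 1 and 3, ψ(x) and ψ(y) agree on the key, so ψ(x) = ψ(y).

Take an open path, with walks x₀,x₁,… from x and y₀,y₁,… from y. Let i be the number of steps before its walk from ψ(x) first crosses a loose edge, or the length of the path if it never does. For j ≤ i the cells x_j and y_j have the same image, and hence the same number.

A cell of N and its tight neighbours have pairwise distinct numbers. So x_i = y_i would imply x = y, by going backwards. Thus x_i ≠ y_i, and both walks continue along kept or redirected edges.

These edges cannot both be kept, since ψ fixes kept edges. Say x_i takes a redirected edge e. The walk from y must also leave U by e, so it takes a kept edge at y_i and crosses e later. In particular U contains the core, and the part of V beyond e is a tree.

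In a tree, two walks with the same ends cross the same one-way edges, each once. The first i steps of our two walks also cross equally many one-way edges. So the walk from y has more one-way steps than the walk from x. But x and y have the same colour, contradicting Step 1. ∎

### C.4 Gadgets

For each free type, copy a group outside R that contains it. The union of these copies is balanced. Match its ports arbitrarily. Redirect each loose edge not aimed at H to a suitable cell of the union, which exists by stability. Leaving hub edges aside, we obtain a multigraph of bounded size.

Every finite multigraph has finite covers of arbitrarily large girth, because free groups are residually finite. Take such a cover Γ, whose cells inherit originals and hub edges. Its maximum degree does not depend on the girth.

A *site* in Γ is a cell or a non-forest tight edge. Given a site, choose one edge on each par-cycle of Γ, so that these edges and the site are pairwise at distance more than g.

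This is possible by Haxell's theorem [12]: if a graph has maximum degree at most Δ and its vertices are partitioned into classes of size at least 2Δ, then it has an independent set meeting every class. Let Δ bound the number of edges of Γ within distance g of any given edge or cell. Take the girth larger than 3Δ+g+1. Discard the edges near the site, and let the remaining edges of each par-cycle form a class, with nearby edges adjacent.

Cut the chosen edges, and cut the site if it is an edge. The result is a *gadget*. Its *terminals* are the ends of the cut edges, together with the site if it is a cell. Within the gadget, terminals are pairwise at distance more than g. Gadgets can be found by search, so their size is bounded.

To *install* a gadget, treat each cut par-edge a→z as follows. Let c be the dock of the type of a, and let w be the current parent of c. Replace c→w by c→z and a→w. The ports match because a and c have the same type. This inserts a context directly above c. Forest components of the gadget that have roots are added as whole trees. So par stays acyclic.

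The site is used in one of two ways. A site cell receives one redirected edge. The two ports of a site edge are joined to two opposite ports on cells of M. In either case, every terminal has exactly one edge of G that is not internal to the gadget.

Let V be a connected subgraph of G with at most g edges. Each component that V forms with the cells and internal edges of a gadget is a tree containing at most one terminal. Consequently, either V is a tree containing no cell of M, or V consists of a connected subgraph on cells of M with trees attached. **It therefore suffices to check (T) on cells of M.**

### C.5 The Sequence

Every intermediate heap below is a wiring in which par is acyclic. By Lemma 7 it is a model.

**Phase 1: Detach.** Treat the following edges of M, one per step.

- For a loose edge whose target z is not in H, install a gadget whose site is a cell with a pattern matched by z. Redirect the edge to the site.
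- For a non-forest tight edge not contained in R, install a gadget whose site edge has the same ports. Such a site exists because one end of the edge has a free type. Cut the edge and join its ends to the site.

All edges between cells of M are still edges of M, so (T) holds. This phase takes at most m|M| steps.

Afterwards, the edges of G between cells of M are forest edges and tight edges inside R. Call a forest edge *frozen* if it has an end at forest distance less than g from R. No frozen edge has been changed, and none will be.

This ensures (T) from now on. Consider a connected subgraph on cells of M with at most g edges. If it meets R, it consists of frozen edges and edges inside R, so it is a subgraph of M. If it avoids R, it is a tree of forest edges.

**Phase 2: Park.** *Protect* the docks and the cells within forest distance g of R. Consider the forest on the cells of M that are not yet parked, bypassing everything inserted above docks. A context of this forest is *removable* if it contains no protected cell and either is a whole tree or is given by cells u and v with the same upward port.

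Unless this forest has bounded size, it has a removable context of bounded size. To see this, call the protected cells and their ancestors the *spine*.

- A subtree of height Λ+1 off the spine has a repeated upward port along a branch. This gives a bounded removable context.
- A whole tree of smaller height off the spine is removable itself.
- Otherwise, all cells off the spine lie in bounded subtrees hanging from it. The spine consists of boundedly many protected or branching cells, and boundedly many unbranched stretches. Any Λ+2 consecutive cells of a stretch give a bounded removable context. If no stretch is that long, the forest has bounded size.

Repeatedly cut a bounded removable context and insert it directly above the dock of the type of its top cell. We call it *parked*. A whole tree is parked where it stands. Ports stay matched, and frozen edges are untouched because both their ends are protected.

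After at most |M| steps, the cells of M consist of a bounded *base*, which contains all protected cells, and of bounded parked contexts.

**Phase 3: Delete.** Give the base and each parked context the vector that counts its ports minus their opposites. These vectors are bounded and sum to zero. Lemma 4 partitions the base and the contexts into balanced families of bounded size.

Delete each family X not containing the base in a single step:

1. Cut out its contexts.
2. Remove all gadgets whose sites are joined to cells of X, cutting their contexts out of the forest.
3. The non-forest ports thereby freed on other cells of M are balanced, since X is. Pair them up, and join each pair through a newly installed gadget.

No pointer dangles, because all loose edges now lead to hubs or into gadgets, and the only one entering a gadget from outside is at its site. The step changes boundedly many cells.

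At the end there remain one bounded family and boundedly many gadgets. The three phases take at most (m+2)|M| steps. They retain R ⊇ H₀, preserve 1-types, create only copies of cells outside R, and change the forest only through contexts. This proves Lemma 3. ∎

## D Libraries and Limits

*Proof of Theorem 3.* A *state* stores a model with all its additional symbols, together with:

- a set H containing the named cells, held in global variables, of size at most 2m+1 times the number of 1-types;
- a set 𝒯 of 1-types, held in global flags;
- a doubly linked list of all cells, and for each cell and field of the model a doubly linked list of the cells pointing to it by that field.

We require that every cell outside H has its 1-type in 𝒯, and that χ holds on any two non-adjacent cells with 1-types in 𝒯. The lists need a fixed number of fields per cell. The fields of null are held in global variables.

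By Lemma 2(a), every model extends to a state in which H is its set of rare cells.

A *local procedure* is given by a value of 𝒯, a description of a bounded set W ⊇ H, and an edit. The description lists the 1-types in W and the pointers between cells of W. The edit allocates boundedly many cells, disposes of cells of W∖H, and overwrites pointers between cells of W. All new pointers lead to W or to new cells. We include the procedure if the description guarantees the following.

1. Surviving cells keep their 1-types, and new cells have 1-types in 𝒯.
2. Afterwards, χ holds on all pairs taken from the new cells and the surviving cells of W. None of these cells points to a disposed cell.
3. The forest changes by cutting and inserting contexts.

Condition (3) can be read from the description when W contains the contexts and all their field targets, since the children of a cell are among its targets.

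When called, the procedure compares the flags and its arguments with its description. It also checks that every cell pointing to a cell to be disposed of lies in W. This takes at most |W|+1 entries of each relevant list. If a test fails, it does nothing. Otherwise it performs the edit and updates the lists. All of this is loop-free.

The result is a state. Acyclicity follows from (3). Pairs of old cells that are not both in W keep their 2-types. A new cell and an old cell outside W are non-adjacent and have 1-types in 𝒯. All other pairs are covered by (2).

A *global procedure* checks, using the list of all cells, that the heap has at most k cells. It then replaces the state by a given state with at most k cells. Here k is the bound of Lemma 3 for sets H₀ of up to twice the maximum size of H. We include one procedure for each target state, and take any of these as the initial state. This proves part 1.

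For part 2, dismantle the current model, taking for H₀ the stored set H together with the rare cells. Choose the size bound on local procedures so that W can contain H, the cells involved in any one step, and their targets. By the three properties in Lemma 3, every step and its inverse is then performed by a local procedure.

Dismantle a state for M′ in the same way. Perform the first sequence, one global call, and the second sequence backwards. ∎

*Proof of Proposition 1.* (a) Let a heap consist of null, persons and meetings, with two fields from meetings to persons. Make the two fields a key. State with three variables that every ordered pair of persons has a meeting. The legal heaps have sizes 1+n+n². The gaps between these sizes are unbounded, whereas a k-step changes the size by at most k.

(b) We reduce from the domino problem [3]. The precondition says that every non-null cell carries one tile, and that the fields *right* and *up* join matching tiles unless they point to null. A variable o is non-null, and the other variables are null.

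A *defect* is a non-null cell a such that a.right or a.up is null, or a.right.up ≠ a.up.right. The postcondition says that cells and fields are unchanged, and that five variables name a defect a and the cells a.right, a.up, a.right.up and a.up.right. This is expressible in C².

If the tiles cannot cover an n×n square, every input has a defect within 2n pointer steps of o, and a loop-free program finds it. If they cover all squares, then tiled squares with o in the corner have their defects arbitrarily far from o. No loop-free program reaches them all. So a program exists exactly when the tiles do not tile the plane. ∎
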